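# The Number of Projections a Deterministic Algorithm Needs to Find the Distance Between Two Convex Subsets of Rⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract**—The swap algorithm of Llanas, Fernández de Sevilla and Feliu computes the distance between two convex sets by projecting onto them. We determine how far any deterministic method of this kind can go. For compact convex subsets of the unit ball of $R^n$, $n\ge2$, and absolute precision $0<\varepsilon\le1/2$, the optimal worst-case number of exact projections is $n\log(1+1/(n\varepsilon))$, up to absolute constant factors. Other computation is not counted. The lower bound holds for polytopes, and it persists when a single call may minimize an arbitrary convex function over either set. Already in dimensions two and three, deciding intersection exactly in this model requires a number of calls at least linear in the number of vertices.

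**Keywords**—Euclidean distance, Projection algorithms, Polytopes, Oracle complexity, Lower bounds.

## 1. INTRODUCTION

Collision detection and convex feasibility both ask how far apart two convex sets $P$ and $Q$ are. Projecting onto one set is often much easier than treating the two together. Llanas, Fernández de Sevilla and Feliu [1] exploit this with their "swap" algorithm (SA),
$$x_{k+1}=t\,x_k+(1-t)\,\pi_P(\pi_Q(x_k)),$$
a relaxed form of alternating projections [2].

In most of their experiments SA stopped after two iterations, and its running time was sublinear in the number of vertices. They suggested that a faster projection routine would give a faster distance algorithm, and that a different strategy could avoid the slowdown caused by almost parallel faces. We ask how few projections the best possible strategy needs.

The related results known to us can be arranged by the dimension $n$ and the precision $\varepsilon$.

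- **$n$ large compared with the number of calls.**
  - *Algorithms.* Nesterov's method [3] needs $O(1/\varepsilon)$ projections.
  - *Lower bounds.* Chain constructions apply to distributed optimization, proximal oracles and fixed-point iterations [4–6]. They use a new dimension at each step, so they cannot force more than $O(n)$ calls.
- **$n$ fixed and $\varepsilon$ small.**
  - *Algorithms.* The center-of-gravity method [7,8] needs $O(n\log(1/\varepsilon))$ projections.
  - *Lower bounds for local oracles.* This order is optimal for convex minimization with subgradients or other local information [9,10]. Larger bounds are now known for the weaker value and membership oracles [11,12]. A projection is not local: one call finds a point of an unknown set, which is the task that is hard with a separation oracle.
  - *Lower bounds on communication.* Minimizing a sum of two convex functions requires $\Omega(n\log(1/\varepsilon))$ bits [13], and nested planar constructions give bounds on rounds [14]. These do not bound the number of calls that return exact real vectors.

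We prove that, for all $n\ge2$ and $0<\varepsilon\le1/2$, the deterministic complexity for sets in the unit ball has the order
$$\Lambda(n,\varepsilon)=n\log\Big(1+\frac1{n\varepsilon}\Big).\tag{1}$$
The main contribution is the lower bound for $\varepsilon\ll1/n$. To our knowledge, no bound of order $n\log(1/\varepsilon)$ was known for exact projections. Ours also covers the support-function calls of [15], and every other call that minimizes a convex function over one of the sets.

In Section 2, we build a resisting oracle and reduce the lower bound to a game about points and hyperplanes.

In Section 3, we win this game by moving on a saddle surface along two walks that evade the directions examined by the algorithm.

In Section 4, we give a matching algorithm, and in Section 5 we compare SA with the bound.

## 2. THE RESISTING ORACLE

Let $B$ be the closed unit ball, and let $P,Q\subset B$ be nonempty, compact and convex. We write $d(P,Q)$ for their Euclidean distance and $u_+=\max(u,0)$. Logarithms are natural. Polytopes need not be full-dimensional.

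A *call* names one of the two sets and a convex function $\psi:R^n\to R$. It returns a minimizer of $\psi$ on that set. If there are several minimizers, the algorithm must be correct whichever one is returned. A *projection* is a call with $\psi(v)=|v-x|^2$, where $x\in R^n$ is arbitrary.

Algorithms are deterministic and learn about $P$ and $Q$ only through calls. All other computation is free.

A *contact element* is a triple $c=(x,y,\varphi)\in R^D\times R^D\times R$. It represents the point $(x,\varphi)\in R^{D+1}$ together with a hyperplane through it, the graph of
$$\ell_c(\xi)=\varphi+y\cdot(\xi-x).$$
It is *admissible* if $(x,\varphi)\in B$ and $|y|\le1$. The height of the point of $c'$ above the hyperplane of $c$ is $h(c,c')=\varphi'-\ell_c(x')$. Note that
$$h(c,c')+h(c',c)=(x'-x)\cdot(y'-y).\tag{2}$$

The *contact game* has rounds $s=0,\dots,T-1$. In round $s$, the builder chooses an admissible element $c_s=(x_s,y_s,\varphi_s)$, and the opponent then names unit vectors $e_s,f_s\in R^D$. After the last round, the builder chooses an admissible element $c_*$. Put $\sigma_s=(-1)^s$. The builder *wins with margin* $\eta>0$ if, for every $s$,
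$$\sigma_s\,h(c_s,c_*)>\tfrac12\big(e_s\cdot(x_*-x_s)\big)_+^2,\tag{3}$$
$$\sigma_s\,h(c_*,c_s)\ge\tfrac12\big(f_s\cdot(y_*-y_s)\big)^2+\eta.\tag{4}$$

A strategy for the builder gives a way of answering calls in $R^{D+1}$. Suppose that call $s$, with function $\psi_s$, is addressed to $P$ for even $s$ and to $Q$ for odd $s$. For each of the two sets we keep an inner polytope $I$, initially empty, and an outer set $O$, initially $B$. Below, $I$ and $O$ belong to the set being addressed.

**Resisting Oracle (round $s$)**

*Step 1:* Obtain $c_s$ from the builder. Put
$$\Pi_s=\{(\xi,\zeta):\ \sigma_s(\zeta-\ell_{c_s}(\xi))\ge\tfrac12|\xi-x_s|^2\},\qquad C=\operatorname{conv}(I\cup\Pi_s).$$

*Step 2:* Answer with a minimizer $a_s$ of $\psi_s$ on $C\cap O$. Choose a subgradient $g_s$ of $\psi_s$ at $a_s$ such that
$$C\cap O\subset H_s:=\{v:\ g_s\cdot(v-a_s)\ge0\}.$$

*Step 3:* Choose $b_s\in\Pi_s$ with $a_s\in\operatorname{conv}(I\cup\{b_s\})$. Write its first component as $x_s+r f_s$, with $r\ge0$ and $|f_s|=1$.

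*Step 4:* If $O\subset H_s$, take any unit vector $e_s$. Otherwise, choose a closed half space $G_s\supset C$ whose interior misses $O\setminus H_s$, and write it as
$$G_s=\{(\xi,\zeta):\ \sigma_s(\zeta-\ell_{c_s}(\xi))\ge r'e_s\cdot(\xi-x_s)-\beta\},\tag{5}$$
with $|e_s|=1$, $r'\ge0$ and $\beta\ge r'^2/2$.

*Step 5:* Replace $I$ by $\operatorname{conv}(I\cup\{a_s\})$ and $O$ by $O\cap H_s$. Give $e_s,f_s$ to the builder as the opponent's move.

LEMMA 1. *All the steps can be carried out, and $I\subset O$ at all times. Every compact convex set lying between the final $I$ and the final $O$ is consistent with the answers given for that set.*

PROOF. Assume $I\subset O$ at the start of the round.

We first check that $C$ is closed. This is clear if $I$ is empty. Otherwise, let $(1-\lambda_i)p_i+\lambda_ip_i'\to v$, with $p_i\in I$ and $p_i'\in\Pi_s$. We may assume $p_i\to p$ and $\lambda_i\to\lambda$. If $\lambda>0$, then $p_i'$ converges and $v\in C$. If $\lambda=0$, then $v-p$ is a recession direction of $\Pi_s$, hence a nonnegative multiple of $(0,\sigma_s)$. The ray from $p$ in the direction $(0,\sigma_s)$ enters $\Pi_s$, so again $v\in C$.

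Thus $C\cap O$ is compact. It contains $I$, and it contains the point of $c_s$ when $I$ is empty. Hence $a_s$ exists, and the optimality condition provides $g_s$, possibly zero. Step 3 is possible because $\Pi_s$ is convex.

In Step 4, the convex sets $C$ and $O\setminus H_s$ are disjoint, so they can be separated. A half space containing $\Pi_s$ has the form (5). Testing it on the boundary point of $\Pi_s$ with first component $x_s+r'e_s$ gives $\beta\ge r'^2/2$.

Since $I\cup\{a_s\}\subset C\cap O\subset H_s$, Step 5 preserves $I\subset O$. Finally, a set between the final $I$ and $O$ contains $a_s$ and is contained in $H_s$. On $H_s$ we have $\psi_s\ge\psi_s(a_s)$. ∎

LEMMA 2. *Suppose that the builder wins with margin $\eta$ and that $T\ge2$. Then*

(a) *the point $(x_*,\varphi_*)$ belongs to both final outer sets;*

(b) *the two final inner polytopes are at distance at least $\eta$.*

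PROOF a. The point belongs to $B$. Suppose that it belongs to $O$ before round $s$. If $O\subset H_s$, it remains in $O$. Otherwise, put $u=e_s\cdot(x_*-x_s)$. By (3),
$$\sigma_sh(c_s,c_*)>\tfrac12u_+^2\ge r'u-\tfrac12r'^2\ge r'u-\beta .$$
So the point is interior to $G_s$. It is therefore not in $O\setminus H_s$, and it remains in $O$.

PROOF b. Define the affine function $L(\xi,\zeta)=\zeta-\ell_{c_*}(\xi)$. Since $b_s\in\Pi_s$, inequality (4) gives
$$\sigma_sL(b_s)\ge\tfrac12r^2+\sigma_sh(c_*,c_s)+\sigma_s\,r f_s\cdot(y_s-y_*)\ge\eta .$$
By induction, each inner polytope lies in the convex hull of the points $b_s$ from its own rounds. Hence $L\ge\eta$ on one inner polytope and $L\le-\eta$ on the other. The gradient of $L$ has norm at most $\sqrt2$, which proves the claim. ∎

THEOREM 1. *Let $N\ge1$ and $n\ge D+1$. Suppose that the builder can always win the game of $2N$ rounds in $R^D$ with margin $\eta$. Then, for every algorithm, there are two pairs of polytopes in $B$, each polytope having at most $N+1$ vertices, that are consistent with the same answers to the first $N$ calls. One pair intersects, and the other has distance at least $\eta$.*

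PROOF. Work in a subspace $R^{D+1}$ of $R^n$ and restrict each $\psi$ to it. Insert dummy calls so that the first $N$ calls occur among $2N$ calls addressed alternately to $P$ and $Q$. Answer them with the resisting oracle.

The two inner polytopes form one pair. Adjoin $(x_*,\varphi_*)$ to each of them and take convex hulls to form the other pair. Lemmas 1 and 2 give the result. ∎

## 3. WINNING THE CONTACT GAME: THE LOWER BOUND

### 3.1. A Walk That Evades Named Directions

To obtain (1), the margin may shrink only by a constant factor in every $n$ rounds. The builder must therefore reuse directions long before the earlier rounds become irrelevant.

The next lemma makes this possible. The idea of moving orthogonally to the constraints in danger comes from discrepancy theory [16,17].

LEMMA 3. *Let $m\ge9$ be an integer, $\kappa=\exp(-3/m)$ and $A=\kappa^2/(1-\kappa^2)$. Points $w_0=0,w_1,w_2,\dots$ are to be chosen one at a time in a Euclidean space of dimension $2\cdot10^5m$. After $w_j$ is chosen, and before $w_{j+1}$, an opponent names vectors $e_{j1},\dots,e_{j4}$ of norm at most $1$. The points can be chosen so that they converge to a point $w_\infty$ and, for all $j$ and $l$,*
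$$|e_{jl}\cdot(w_\infty-w_j)|\le\frac{\kappa^j}{100},\qquad \Big|\,|w_\infty-w_j|^2-A\kappa^{2j}\Big|\le\frac{\kappa^{2j}}{50}.\tag{6}$$

PROOF. Put $q=\exp(-1/m)$, so that $\kappa=q^3$. We take $w_k=w_{k-1}+\kappa^kv_k$ with unit vectors $v_k$, which ensures convergence. We describe the choice of $v_k$ for $k\ge1$.

*Checkpoints.* Group the indices $j\in\{0,\dots,k-1\}$ according to the integer part of $\sum_{i=1}^{k-j}q^i$. This sum is less than $m$, so there are at most $m$ groups. Let $j'$ be the largest index in the group of $j$. Then
$$(j'-j)\,q^{k-j}\le\sum_{i=k-j'+1}^{k-j}q^i<1 .$$
Define
$$E_{jl}(k)=e_{jl}\quad(l\le4),\qquad E_{j5}(k)=\kappa^{-j}(w_{j'}-w_j).$$
Since $|E_{j5}(k)|\le j'-j$, all five vectors have norm at most $q^{-(k-j)}$.

*Counters.* Put $z_{jl}(k)=200\,q^{2(k-j)}E_{jl}(k)$. Then
$$|z_{jl}(k)|\le200\,q^{k-j},\qquad\sum_{j<k}\sum_{l\le5}|z_{jl}(k)|^2\le 2\cdot10^5\sum_{i\ge1}q^{2i}\le10^5m.\tag{7}$$
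Define real numbers by
$$Z_{jl}(j)=0,\qquad Z_{jl}(k)=q\,Z_{jl}(k-1)+z_{jl}(k)\cdot v_k\quad(k>j).$$
We shall maintain
$$|Z_{jl}(k)|\le1\ \text{ for all } j,l,\qquad\sum_{j,l}Z_{jl}(k)^2\le m.\tag{8}$$

*Choice of the step.* Suppose that (8) holds at $k-1$. Let $V$ be the subspace orthogonal to the following vectors.

- The vectors $w_{k-1}-w_{j'}$. There are at most $m$ of them.
- The $z_{jl}(k)$ of norm greater than $1/2$. By (7), these have $k-j<m\log400<6m$, so there are at most $30m$.
- The $z_{jl}(k)$ with $|Z_{jl}(k-1)|>1/2$. By (8), there are at most $4m$.

Thus $\dim V\ge10^5m$. Averaging over an orthonormal basis of $V$ and using (7), we find a unit vector $v_k\in V$ with $\sum_{j,l}(z_{jl}(k)\cdot v_k)^2\le1$. Choose its sign so that $\sum_{j,l}Z_{jl}(k-1)\,z_{jl}(k)\cdot v_k\le0$. Then
$$\sum_{j,l}Z_{jl}(k)^2\le q^2m+1\le m .$$
If $z_{jl}(k)$ is in the list above, then $|Z_{jl}(k)|\le|Z_{jl}(k-1)|$. Otherwise, $|Z_{jl}(k)|\le\frac12+\frac12$. So (8) holds at $k$.

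*Summation.* By the definitions,
$$E_{jl}(k)\cdot(w_k-w_{k-1})=\frac{\kappa^j}{200}\,q^{k-j}\big(Z_{jl}(k)-qZ_{jl}(k-1)\big).$$
Summing over $k>j$ and using (8), we obtain
$$\Big|\sum_{k>j}E_{jl}(k)\cdot(w_k-w_{k-1})\Big|=\frac{\kappa^j(1-q^2)}{200}\Big|\sum_{k>j}q^{k-j}Z_{jl}(k)\Big|\le\frac{\kappa^j}{100}.\tag{9}$$
For $l\le4$, this is the first inequality of (6). For the second, expand
$$|w_\infty-w_j|^2=\sum_{k>j}\kappa^{2k}+2\sum_{k>j}(w_{k-1}-w_j)\cdot(w_k-w_{k-1}).$$
The first sum equals $A\kappa^{2j}$. Since $v_k$ is orthogonal to $w_{k-1}-w_{j'}$, we may replace $w_{k-1}-w_j$ by $\kappa^jE_{j5}(k)$ in the second sum. Now apply (9) with $l=5$. ∎

### 3.2. Contact Elements on a Saddle

LEMMA 4. *Let $m\ge9$ be an integer and $D=4\cdot10^5m$. For every $T$, the builder can win with margin $\exp(-3T/m)/(40m)$.*

PROOF. Split $R^D$ into two orthogonal halves. To $x=(x^{(1)},x^{(2)})$ we associate the contact element with
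$$y=(x^{(1)},-x^{(2)}),\qquad\varphi=\tfrac12\big(|x^{(1)}|^2-|x^{(2)}|^2\big).$$
These are the tangent elements of a saddle surface. If two of them satisfy $x'-x=(\Delta_1,\Delta_2)$, then
$$h(c,c')=h(c',c)=\tfrac12\big(|\Delta_1|^2-|\Delta_2|^2\big).\tag{10}$$

Ignore admissibility for the moment. The builder runs two walks $w_j$ and $\tilde w_j$ from Lemma 3, advances them alternately, and plays
$$x_{2j}=(w_j,\sqrt\kappa\,\tilde w_j),\qquad x_{2j+1}=(w_{j+1},\sqrt\kappa\,\tilde w_j).$$
The first halves of $e_s$ and $f_s$ are named to the first walk, and the second halves to the second walk. Each point of a walk is used in at most two rounds, so at most four vectors are named before that walk advances. Any missing vectors are taken to be zero. After the last round, the builder continues both walks indefinitely and chooses $x_*=(w_\infty,\sqrt\kappa\,\tilde w_\infty)$.

Write $x_*-x_s=(\Delta_1,\Delta_2)$. By (6), up to an error of at most $\kappa^s/50$ in each entry,
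$$(|\Delta_1|^2,|\Delta_2|^2)=\begin{cases}(A\kappa^s,\ A\kappa^{s+1}),&s\text{ even},\\(A\kappa^{s+1},\ A\kappa^s),&s\text{ odd}.\end{cases}$$
As $\kappa\ge0.7$, we have $A(1-\kappa)=\kappa^2/(1+\kappa)\ge0.28$. Hence (10) gives
$$\sigma_sh(c_s,c_*)=\sigma_sh(c_*,c_s)\ge0.12\,\kappa^s .$$
Also by (6), both $|e_s\cdot(x_*-x_s)|$ and $|f_s\cdot(y_*-y_s)|$ are at most $\kappa^{s/2}/50$. Thus (3) and (4) hold with $\eta=\kappa^T/10$.

Finally, $A\le m/6$, so (6) gives $|w_j|,|\tilde w_j|\le2\sqrt{m/6+1/50}$. Every $x$ that is played therefore satisfies $|x|^2\le2m$. The builder actually plays the elements associated with $x/(2\sqrt m)$. These are admissible, and the scaling divides all heights and squared terms in (3) and (4) by $4m$. ∎

### 3.3. Low Dimensions and the General Bound

In bounded dimension, it suffices to change scale in every round, in the spirit of the nested constructions of [14].

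LEMMA 5. *For $D=1$ and every $T$, the builder can win with margin $10^{-4T-1}$.*

PROOF. Here $e_s=\pm1$. Put $r_s=100^{-s-1}$, $c_0=(0,0,0)$, and
$$x_{s+1}=x_s-e_sr_s,\qquad y_{s+1}=y_s-\sigma_se_sr_s,\qquad\varphi_{s+1}=\ell_{c_s}(x_{s+1})+\sigma_sr_s^2/4 .$$
Take $c_*=c_T$. All coordinates have absolute value at most $1/99$, so the elements are admissible. Moreover, $|x_*-x_{s+1}|$ and $|y_*-y_{s+1}|$ are at most $r_s/99$. From the identity
$$h(c_s,c_*)=\sigma_sr_s^2/4+h(c_{s+1},c_*)+(y_{s+1}-y_s)(x_*-x_{s+1}),$$
backward induction gives
$$0.23\,r_s^2\le\sigma_sh(c_s,c_*)\le0.27\,r_s^2 .$$
Since $e_s(x_*-x_s)<0$, inequality (3) follows. By (2),
$$\sigma_sh(c_*,c_s)\ge\big((98/99)^2-0.27\big)r_s^2\ge0.7\,r_s^2,$$
whereas $\frac12(y_*-y_s)^2\le0.52\,r_s^2$. So (4) holds with $\eta=r_{T-1}^2/10$. ∎

COROLLARY 1. *Let $n\ge2$ and $N\ge1$. No deterministic algorithm can decide, with at most $N$ calls, whether two polytopes in $B$ with at most $N+1$ vertices each intersect.*

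PROOF. Combine Theorem 1 and Lemma 5. ∎

THEOREM 2. *There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $0<\varepsilon\le1/2$. Every deterministic algorithm that distinguishes $d(P,Q)=0$ from $d(P,Q)>2\varepsilon$, for polytopes $P,Q\subset B$, makes at least $c\,\Lambda(n,\varepsilon)$ calls in the worst case. In particular, this applies to computing $d(P,Q)$ within $\varepsilon$.*

PROOF. Suppose that $N$ calls always suffice. Clearly $N\ge1$. By Theorem 1, any margin that the builder can guarantee in $2N$ rounds, with $D\le n-1$, is at most $2\varepsilon$. Lemma 5 gives $10^{-8N-1}\le2\varepsilon$, and so
$$N\ge\tfrac1{22}\log(1/\varepsilon).\tag{11}$$

Put $m=\lfloor\min\{n/10^6,\ 1/(240\varepsilon)\}\rfloor$, and note that $\Lambda(n,\varepsilon)\le1/\varepsilon$. If $m<9$, then $n$ or $1/\varepsilon$ is bounded by an absolute constant. In either case $\Lambda=O(\log(1/\varepsilon))$, and (11) suffices.

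If $m\ge9$, Lemma 4 gives $\exp(-6N/m)\le80m\varepsilon$. Therefore
$$N\ge\frac m6\log\frac1{80m\varepsilon}\ge\frac m6\log\max\Big\{3,\frac2{n\varepsilon}\Big\}.$$
Either $m\ge n/(2\cdot10^6)$ or $m\ge1/(480\varepsilon)$. In the first case, use $\max\{3,2u\}\ge1+u$ with $u=1/(n\varepsilon)$. In the second, use $\Lambda\le1/\varepsilon$. ∎

## 4. A MATCHING ALGORITHM IN EVERY DIMENSION

Consider the convex function
$$F(x)=\tfrac14\big(|x-\pi_P(x)|^2+|x-\pi_Q(x)|^2\big),\qquad\nabla F(x)=x-\tfrac12\big(\pi_P(x)+\pi_Q(x)\big).$$
Its gradient is $1$-Lipschitz, and two projections evaluate both $F$ and $\nabla F$. Its minimum $F^*=d(P,Q)^2/8$ is attained at the midpoint $x^*\in B$ of a nearest pair. Put $\delta=\varepsilon^2/8$. If $F(x)-F^*\le\delta$, then
$$|\pi_P(x)-\pi_Q(x)|\le\sqrt{8F(x)}\le d(P,Q)+\varepsilon.\tag{12}$$

We use three known facts.

1. Nesterov's method, started at the origin, finds $x$ with $F(x)-F^*\le4/k^2$ in $k$ evaluations [3].
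2. Since $0\le F\le2$ on $B$, the center-of-gravity method finds $x$ with $F(x)-F^*\le\delta$ in $O(n\log(2/\delta))$ evaluations [7–9].
3. A closed half space containing the centroid of a log-concave probability density has mass at least $\exp(-1)$ [18].

The first two methods match Theorem 2 except when $\varepsilon$ is slightly below $1/n$. To cover that range, we couple gradient steps with cuts, following the linear coupling idea of [19]. A different combination of the two appears in [20].

The next lemma is a cutting-plane bound, for which we claim no novelty. Its proof is the Gaussian comparison used in online learning [21].

LEMMA 6. *For every $\gamma>0$ there is a rule that chooses a point $z_i\in R^n$ from previously received unit vectors $u_1,\dots,u_{i-1}$ and has the following property. If some $x^*\in B$ satisfies $u_i\cdot(z_i-x^*)\ge\gamma$ for $i=1,\dots,M$, then*
$$M\le4n\log\big(1+16/(n\gamma^2)\big).$$

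PROOF. Put $\tau=\gamma/4$. Let $W_0$ be the centered Gaussian density with covariance $(\tau^2+1/n)\,\mathrm{Id}$. Let $z_i$ be the centroid of $W_{i-1}$, and put
$$W_i(v)=W_{i-1}(v)\exp\big(-(1+u_i\cdot(v-z_i)/\gamma)_+\big).$$
Each $W_i$ is log-concave. By Fact 3, each update multiplies the total mass by at most $1-\exp(-1)+\exp(-2)<\exp(-1/4)$.

Let $\nu$ be the Gaussian density with mean $x^*$ and covariance $\tau^2\,\mathrm{Id}$. The hypothesis gives
$$1+u_i\cdot(v-z_i)/\gamma\le u_i\cdot(v-x^*)/\gamma,$$
and the positive part of the right side has $\nu$-mean at most $1/8$. By Jensen's inequality,
$$-\frac M4\ge\log\int W_M\ge-\int\nu\log\frac\nu{W_0}-\frac M8 .$$
Since $|x^*|\le1$, direct calculation gives $\int\nu\log(\nu/W_0)\le\frac n2\log(1+1/(n\tau^2))$. The result follows. ∎

Put $\rho=n^2\delta$. The following algorithm is intended for $1/n<\rho<1$.

**Descend-or-Cut Algorithm**

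*Step 1:* Obtain $x$ from $n$ steps of Nesterov's method. Put $K=n\rho$ and $\gamma=\sqrt{K\delta}$. Let $z$ be the first point of the rule in Lemma 6.

*Step 2:* Compute $y=(Kx+z)/(K+1)$, $g=\nabla F(y)$ and $x'=y-g$. If $g=0$, return $y$.

*Step 3:* If $F(x')\le F(x)-\delta/(2K)$, replace $x$ by $x'$ (a descent). Otherwise, give $g/|g|$ to the rule and replace $z$ by its next point (a cut).

*Step 4:* After $\lfloor8n+4n\log(1+16/\rho^2)\rfloor+1$ executions of Steps 2 and 3, return the point $y$ with the least value of $F$. Until then, go to Step 2.

LEMMA 7. *The returned point satisfies $F(y)-F^*\le\delta$.*

PROOF. Suppose that $F(y)-F^*>\delta$ in every iteration. After Step 1 we have $F(x)-F^*\le4\delta/\rho$, so there are at most $8K/\rho=8n$ descents.

At a cut, convexity and the inequality $F(x')\le F(y)-|g|^2/2$ give
$$g\cdot(y-x)\ge F(y)-F(x)>\frac{|g|^2}2-\frac\delta{2K},\qquad g\cdot(y-x^*)>\delta .$$
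Since $z-y=K(y-x)$, it follows that
$$g\cdot(z-x^*)>\frac{K|g|^2}2+\frac\delta2\ge\gamma|g| .$$
As $n\gamma^2=\rho^2$, Lemma 6 allows at most $4n\log(1+16/\rho^2)$ cuts. The two counts together are smaller than the number of iterations, a contradiction. ∎

THEOREM 3. *Let $n\ge2$ and $0<\varepsilon\le1/2$. For nonempty compact convex $P,Q\subset B$, a deterministic algorithm finds $a\in P$ and $b\in Q$ with $|a-b|\le d(P,Q)+\varepsilon$ using $O(\Lambda(n,\varepsilon))$ projections. This is optimal among deterministic algorithms up to an absolute factor, even if arbitrary calls are allowed.*

PROOF. If $\rho\ge1$, Nesterov's method uses $O(1/\varepsilon)$ evaluations. In this range $\Lambda\ge1/(2\varepsilon)$.

If $\rho\le1/n$, then $1/\delta=n^2/\rho\le\rho^{-3}$, so the center-of-gravity method uses $O(n\log(2/\rho))$ evaluations. If $1/n<\rho<1$, Lemma 7 gives the same bound. Since $\rho=(n\varepsilon)^2/8$, we have $n\log(2/\rho)=O(\Lambda)$ whenever $\rho<1$.

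In each case (12) supplies the pair. Optimality follows from Theorem 2. ∎

## 5. CONCLUDING REMARKS

### 5.1. How Far SA Can Be Improved

Let $P$ and $Q$ be unit segments issuing from the origin at an angle $\omega\le\pi/2$ with $\sin\omega=2\varepsilon$. Start SA at the free end of $P$, with any $t\in[0,1)$. Then
$$d(x_k,Q)=2\varepsilon\big(1-4(1-t)\varepsilon^2\big)^k,$$
so precision $\varepsilon$ takes at least $1/(8\varepsilon^2)$ iterations. This familiar example shows the effect of almost parallel faces noted in [1].

By Theorem 3, another use of the same projections lowers the worst case to the order (1), which is $\log(1/\varepsilon)$ in three dimensions. No deterministic strategy improves on that order. By Corollary 1, no projection routine, however fast, gives an exact deterministic algorithm that is sublinear in the number of vertices if the polyhedra are accessed only through that routine.

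The lower bound also applies, up to two calls, to finding a point within $\varepsilon$ of two sets that are promised to intersect. Indeed, two further projections check the output and solve the decision problem of Theorem 2.

### 5.2. Scope of the Results

These are worst-case statements, and they do not conflict with the experiments of [1]. The constants have not been optimized. The algorithms of Section 4 use exact centroids, and we make no claim about their arithmetic cost.

The resisting oracle adapts to the calls it receives, so the proof does not cover randomized algorithms. We leave open whether (1) is also their complexity.

## REFERENCES

1. B. Llanas, M. Fernández de Sevilla and V. Feliu, An iterative algorithm for finding a nearest pair of points in two convex subsets of $R^n$, *Computers Math. Applic.* **40**, 971–983, (2000).
2. W. Cheney and A.A. Goldstein, Proximity maps for convex sets, *Proc. Amer. Math. Soc.* **10**, 448–450, (1959).
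3. Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* **27**, 372–376, (1983).
4. Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, In *Proc. NIPS*, (2015).
5. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, In *Proc. NIPS*, (2016).
6. J. Park and E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, In *Proc. ICML*, (2022).
7. A.Yu. Levin, On an algorithm for the minimization of convex functions, *Soviet Math. Dokl.* **6**, 286–290, (1965).
8. D.J. Newman, Location of the maximum on unimodal surfaces, *J. ACM* **12**, 395–398, (1965).
9. A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, (1983).
10. G. Braun, C. Guzmán and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Trans. Inform. Theory* **63**, 4709–4724, (2017).
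11. P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values, arXiv:2607.13335, (2026).
12. S.S. Vempala, A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model, arXiv:2609.30215, (2026).
13. J.N. Tsitsiklis and Z.-Q. Luo, Communication complexity of convex optimization, *J. Complexity* **3**, 231–243, (1987).
14. S. Assadi, N. Karpov and Q. Zhang, Distributed and streaming linear programming in low dimensions, In *Proc. PODS*, (2019).
15. E.G. Gilbert, D.W. Johnson and S.S. Keerthi, A fast procedure for computing the distance between complex objects in three-dimensional space, *IEEE J. Robotics and Automation* **4**, 193–203, (1988).
16. S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* **44**, 1573–1582, (2015).
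17. A. Levy, H. Ramadas and T. Rothvoss, Deterministic discrepancy minimization via the multiplicative weight update method, In *Proc. IPCO*, (2017).
18. L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms* **30**, 307–358, (2007).
19. Z. Allen-Zhu and L. Orecchia, Linear coupling: An ultimate unification of gradient and mirror descent, In *Proc. ITCS*, (2017).
20. S. Bubeck and Y.T. Lee, Black-box optimization with a politician, In *Proc. ICML*, (2016).
21. S.M. Kakade and A.Y. Ng, Online bounds for Bayesian algorithms, In *Proc. NIPS*, (2004).
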